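# Honest Bounds on Causal Effects with Latent Variables and Perturbed Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that computes finite-sample confidence intervals for the effects of $p$ measured variables on a target. The data come from an acyclic linear Gaussian model with unknown causal order, any number of latent variables, and coefficients that may be arranged to cancel. In place of strong faithfulness, we assume that two numbers in each measured equation, a gain and an error variance, have been randomly perturbed. With probability $1-\alpha$ over the perturbation and the sample, the intervals cover all the effects at once, for every $n$, every $p$ and every graph. Suppose the partial ancestral graph (PAG) of some connected set of variables identifies an effect. The algorithm need not know this set. The interval then has length $O(n^{-1/4})$ once $n$ is of order $\log p$, with constants free of $p$ and of the number of latents. We prove that identification by the PAG, the exponent $1/4$ and the threshold $\log p$ are each necessary in general.

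**Keywords:** Causal inference, ancestral graphs, latent variables, faithfulness, confidence intervals

## 1. Introduction

A regression coefficient measures a causal effect only if the causal structure cooperates, and that structure must often be learned from the same data. The LV-IDA algorithm of Malinsky and Spirtes (2016) learns it while allowing for latent variables. Its purpose is to choose, among many candidates, a few regulators of a target for follow-up experiments. Its authors found in simulations that the large effects it reports tend to be real. For very large systems they suggested running it on local regions of the graph. We ask whether such reports can carry an error guarantee.

Faithfulness alone gives none (Robins et al., 2003), and one undetected weak dependence can cause an arbitrarily large error (Cornia and Mooij, 2014). High-dimensional consistency theorems therefore assume *strong* faithfulness, a lower bound on nonzero partial correlations (Maathuis et al., 2009; Colombo et al., 2012). Randomly drawn models often violate it (Uhler et al., 2013). Weaker margins suffice without latent variables (Zhang and Spirtes, 2003; Spirtes and Zhang, 2014), but Zhang and Spirtes (2003: Section 3.1) point out that their weaker condition no longer suffices when latents are allowed.

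The method proposed here assumes no margin. An adversary chooses the graph, the latents and all the coefficients, subject to bounds on scale. Each measured equation then receives a small random change of gain and of error variance. This is enough for confidence intervals that are valid uniformly over the adversary's choices and that shrink for effects identified by a PAG. The result holds when $p$ is exponential in $n$, where near-cancellations somewhere in the graph can be almost certain.

Work since LV-IDA has given complete identification criteria for PAGs (Perković et al., 2018; Jaber et al., 2019), faster computation of possible effects (Wang et al., 2024), and nonparametric bounds (Bellot, 2024). These results take a correct PAG as input. Intervals that account for an uncertain graph have been built under equal error variances (Strieder and Drton, 2023), by resampling the search (Chang et al., 2024), and under $k$-triangle-faithfulness (Zhao, 2026). All three assume causal sufficiency. Bucur et al. (2017) treat near-cancellation with latents under a specified prior. We know of no earlier uniform guarantee that allows latents and unknown order without a faithfulness margin.

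Several ideas are borrowed. The perturbation is a quantitative form of the measure-zero argument for faithfulness (Spirtes et al., 2000) and of Pearl's (2009) stability, in the manner of smoothed analysis (Spielman and Teng, 2004). Our intervals invert tests over candidate models, as in Strieder and Drton (2023). The lower bounds use standard two-point and mixture arguments. Fourth-root rates arise in related problems in Evans (2020) and Zhao (2026).

## 2. Definitions and Background

A *mixed graph* $\mathcal G$ has directed and bidirected edges and no directed cycle. A pair of vertices may carry one edge of each kind. A path between $i$ and $j$ is *open* given $S\not\ni i,j$ if its non-colliders lie outside $S$ and its colliders are ancestors of $S$. Every vertex is its own ancestor. We write $I(\mathcal G)$ for the set of statements $q=(i,j\mid S)$ with no open path.

An *inducing path* is a path whose interior vertices are all colliders and ancestors of an endpoint. Two vertices can be separated by some set exactly when no inducing path joins them. The maximal ancestral graph (MAG) of $\mathcal G$ joins each inseparable pair $u,v$, with a tail at $u$ if $u$ is an ancestor of $v$ and an arrowhead otherwise. It has the same separations as $\mathcal G$ (Richardson and Spirtes, 2002). A PAG $\mathcal P$ represents all MAGs with a given set of separations $I(\mathcal P)$. There are no selection variables.

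A linear model is a pair $\theta=(\Lambda,\Omega)$, where $X=\Lambda X+\epsilon$, the support of $\Lambda$ is acyclic, and $\mathrm{Cov}(\epsilon)=\Omega$. Its covariance matrix and its total effect of $x$ on the target $y$ are
$$\Sigma(\theta)=(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top},\qquad \tau_x(\theta)=[(I-\Lambda)^{-1}]_{yx}.$$
The weight $\theta_e$ of an edge $e$ is $\Lambda_{vu}$ for $u\to v$ and $\Omega_{uv}$ for $u\leftrightarrow v$. For a set of edges $\mathcal H$, put $\mathrm{wt}(\mathcal H)=\prod_{e\in\mathcal H}|\theta_e|$. Let $\Theta(\mathcal G)$ be the set of models with $\Omega\succ0$ and zero weights outside $\mathcal G$.

Marginalizing a linear Gaussian DAG model gives a model on its latent projection, with the same separations and total effects. Conversely, a model with diagonally dominant $\Omega$ arises from the *canonical DAG*, which has one latent parent for each bidirected edge.

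Put $f_q(\Sigma)=\det\Sigma_{iS,jS}$. This vanishes exactly when the partial correlation of $i$ and $j$ given $S$ does. A positive definite $\Sigma$ is *faithful* to $\mathcal P$ if $f_q(\Sigma)=0$ exactly for $q\in I(\mathcal P)$. We use three published facts.

* **(F1)** If $\theta\in\Theta(\mathcal G)$ and $q\in I(\mathcal G)$, then $f_q(\Sigma(\theta))=0$ (Koster, 1999).
* **(F2)** If $\mathcal M$ is a MAG, $\Sigma\succ0$, and $f_q(\Sigma)=0$ for all $q\in I(\mathcal M)$, then $\Sigma=\Sigma(\theta)$ for a unique $\theta\in\Theta(\mathcal M)$. Its coefficients are those of the regression of each variable on its parents (Richardson and Spirtes, 2002: Section 8).
* **(F3)** Any two Markov equivalent MAGs are linked by a sequence of equivalent MAGs in which each step changes one edge $a\to b$ into $a\leftrightarrow b$ or the reverse (Zhang and Spirtes, 2005).

## 3. The LV-IDA Approach

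LV-IDA lists the MAGs represented by a PAG. For each one it reports zero if $y$ is not a descendant of $x$, and a regression coefficient if the back-door criterion of Maathuis and Colombo (2015) applies. Otherwise it reports "NA". We use a notion of identification that does not depend on any particular criterion.

**Definition 3.1** (*Identification*) *A PAG $\mathcal P$ identifies $\tau_x$ if any two linear Gaussian DAG models with PAG $\mathcal P$ and the same measured covariance have the same $\tau_x$.*

This includes every effect identified from $\mathcal P$ by adjustment or by the do-calculus. For a MAG $\mathcal M$, let $\varphi_{\mathcal M}(\Sigma)$ be the value of $\tau_x$ computed from the regressions in (F2). It is a rational function, smooth on all positive definite matrices.

**Proposition 3.1** *The following are equivalent, and they hold if global LV-IDA reports no "NA" for $x$.*

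*(a) $\mathcal P$ identifies $\tau_x$.*

*(b) If $I(\mathcal G)=I(\mathcal P)$ and $\mathcal M$ is the MAG of $\mathcal G$, then $\tau_x(\theta)=\varphi_{\mathcal M}(\Sigma(\theta))$ on $\Theta(\mathcal G)$.*

*(c) The identity in (b) holds for every MAG $\mathcal M$ represented by $\mathcal P$.*

The proof is in the appendix. The difficulty is that the PAG read from the data may be wrong. Let $U\sim N(0,1)$ be latent, and let
$$Z=U+\epsilon_z,\qquad X=U+\epsilon_x,\qquad Y=X-U+\epsilon_y. \tag{1}$$
Whatever the error variances, $Z$ and $Y$ are independent and $X$ appears as a collider between them. The PAG says that $X$ does not cause $Y$, although the effect is 1.

Now multiply the input of each measured equation by a gain $g_v$. Then $\mathrm{Cov}(Z,Y)=g_zg_y(g_x-1)$, so random gains near 1 remove the cancellation. They do not create a uniform margin. Among $p/3$ copies of (1) with independent uniform gains, the smallest of these covariances is of order $1/p$, while every edge is strong. A high-dimensional guarantee must tolerate such accidents.

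## 4. Intervention Effects in Perturbed Systems

Fix constants $K,L\ge1$ and a level $\alpha\in(0,1)$.

**Definition 4.1** (*Perturbed system*) *Take any finite DAG with $p$ measured vertices, including $y$, and any coefficients $a_{vu}$ on its edges. Let*
$$X_v=g_v\sum_u a_{vu}X_u+\epsilon_v,\qquad \epsilon_v\sim N(0,\omega_v)\ \text{independent}.$$
*For latent $v$, the numbers $g_v,\omega_v$ are fixed. For measured $v$ they are random, and satisfy two conditions.*

*(A1) Each of these $2p$ numbers has conditional density at most $K$ given the others.*

*(A2) Almost surely $g_v\in[0,2]$, $\omega_v\ge1/L$, and each row of the measured covariance matrix $\Sigma$ has Euclidean norm at most $L$.*

*The perturbation is drawn once, and then $n$ independent samples are drawn.*

The perturbations may be confined to intervals of length $1/K$, and their law need not be known. The row condition holds if the largest eigenvalue of $\Sigma$ is at most $L$. The graph need not be sparse.

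A *region* is a list $A=(v_1,\dots,v_k)$ of $k\ge2$ distinct measured vertices with $v_1=y$. Write $|\cdot|_\infty$ for the largest absolute entry of a matrix. Let $\Theta_A$ be the set of all linear models on $A$, in any causal order, with $\Omega\succeq I/L$ and $|\Sigma(\theta)|_\infty\le L$.

**Definition 4.2** (*Potential dependence*) *For $t,d\in\mathbb R^A$ and $T=\mathrm{diag}(t)$, let*
$$\theta[t,d]=\big(T\Lambda,\ T\Omega T+\mathrm{diag}(d)\big),\qquad N_q(\theta)=\max_{t,d\in[0,1]^A}\big|f_q(\Sigma(\theta[t,d]))\big|.$$

So $N_q$ measures the dependence that a change of gains and error variances could reveal. In (1), the statement $q=(z,y\mid\emptyset)$ has $f_q=0$ and $N_q=1$.

**Definition 4.3** (*Weight of a region*)
$$w(\Sigma_A)=\prod_{l=2}^k\ \frac1{(l-1)L^2}\sum_{r<l}\Sigma_{v_rv_l}^2 .$$

Summing over $v_k$, then $v_{k-1}$, and so on, (A2) gives
$$\sum_{A:\,|A|=k}w(\Sigma_A)\le1. \tag{2}$$
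We divide the error probability among regions according to these weights. This is what removes the dependence on $p$.

Let $\kappa=16KL$ and $\delta(z)=2L(\sqrt{z/n}+z/n)$. For $\theta\in\Theta_A$ with $w=w(\Sigma(\theta))$, define
$$\eta(\theta)=\big(\alpha w\kappa^{-8k^2}\big)^4,\qquad z(\theta)=\Big\lceil\log_2\Big(\frac6\alpha\min\{p^2,\,8^k/w\}\Big)\Big\rceil .$$
Let $\hat\Sigma$ be the sample second-moment matrix. Call $\theta$ *admissible* if
$$|\Sigma(\theta)-\hat\Sigma_A|_\infty\le\delta(z(\theta)), \tag{3}$$
$$|f_q(\Sigma(\theta))|\ge\eta(\theta)\,N_q(\theta)\quad\text{for every statement } q \text{ on } A. \tag{4}$$
An admissible model fits the data and does not rely on an unlikely cancellation.

**Algorithm 4.1: Honest bounds**

```
Input: sample moments, target y, constants K, L, α, largest region size m
Output: an interval C_x for each measured x ≠ y
Set every C_x to the real line.
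for each region A with at most m vertices
    for each x ≠ y in A
        Find the infimum and supremum of τ_x(θ) over admissible θ in Θ_A.
        Intersect C_x with the closed interval between them
            (the empty set if no θ is admissible).
    end
end
```

For fixed $m$, the algorithm solves polynomially many semialgebraic problems of fixed size.

**Theorem 4.1** (*Coverage*) *For all $n,p,m$ and every perturbed system, there is an event $E$ of probability at least $1-\alpha$ on which the true marginal model of every region is admissible. On $E$, $\tau_x\in C_x$ for all $x$.*

In particular, on $E$ every variable whose interval excludes zero is a cause of the target, with the reported sign. To see that the intervals are informative, we need to know that cancellations cannot survive the perturbation. This is not evident, since there are only $2k$ perturbations and up to $k(k-1)$ edge weights.

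**Theorem 4.2** (*Open paths*) *There is $c=c(k,L)>0$ with the following property. Let $\theta\in\Theta_A$, and let $\mathcal H$ be any set of edges in which $i$ and $j$ are joined by an open path given $S$. Then*
$$N_{(i,j\mid S)}(\theta)\ge c\,\mathrm{wt}(\mathcal H)^2 .$$

Together with (4), this says that a small partial correlation forces every open path, with the edges that activate its colliders, to be weak. Weak edges remain allowed. The next theorem shows that they cause little bias.

**Theorem 4.3** (*Length*) *Let $\mathcal P$ be a connected PAG on at most $m$ vertices that identifies $\tau_x$. Let $\mathcal K$ be a compact set of matrices faithful to $\mathcal P$. There is a constant $c=c(\mathcal K,K,L,\alpha)$ such that the following holds on $E$ whenever $n\ge c\log p$. If some set of measured variables, with $x$ and $y$ in the corresponding positions, has its covariance matrix in $\mathcal K$, then*
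$$\mathrm{length}(C_x)\le c\,n^{-1/4}.$$

The proofs are in the appendix. The set $\mathcal K$ may be a single matrix. So whenever LV-IDA, given an independence oracle and a well-chosen connected region, would return a number, Algorithm 4.1 finds that number without either aid. Nothing is required of the PAG outside the region. For fixed $p$ one may take $m=p$.

Connectedness sets aside the case in which $x$ and $y$ lie in independent blocks. For one prespecified $x$, this case is covered by starting every region with $(y,x)$ and omitting the factor $l=2$ from $w$. The proofs are unchanged.

## 5. Lower Bounds

Call an interval procedure for one effect $\tau_x$ *honest* if it has coverage at least $1-\alpha$ in every perturbed system.

**Theorem 5.1** *Fix $\alpha<1/2$, $\beta>0$ and $K\ge1$. In each case below, for $L$ large enough there is $c>0$ such that every honest interval has the stated length with probability at least $1-2\alpha-\beta$.*

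*(i) Let $\mathcal P$ be any PAG that does not identify $\tau_x$. There is a mixture of systems, almost surely faithful to $\mathcal P$, under which the length is at least $c$ for every $n$.*

*(ii) There is a system with four measured variables, whose PAG identifies a nonzero $\tau_x$ by adjustment, in which the length is at least $cn^{-1/4}$ for every $n$.*

*(iii) There is a fixed pair $(\mathcal P,\mathcal K)$ as in Theorem 4.3 with the following property. For large $p$ and $n\le\frac12\log_2p$, the length is at least $c$ in some system that has a region with covariance in $\mathcal K$.*

Part (i) and Theorem 4.3 give a characterization. For a connected PAG, honest intervals can shrink throughout its faithful models if and only if the PAG identifies the effect.

The system in (ii) shows where the fourth root comes from. With independent standard normal latents $U_1,U_2$, let
$$\begin{aligned}X&=g_x(U_1+U_2)+\epsilon_x,& Z&=g_z(U_1-\gamma X)+\epsilon_z,\\ W&=g_w(U_2+\gamma X)+\epsilon_w,& Y&=g_y(X+W)+\epsilon_y.\end{aligned} \tag{5}$$
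At $\gamma=0$ the PAG has $Z\circ\!\!\to X\leftarrow\!\!\circ\,W$, $X\to Y$ and $W\to Y$, and adjusting for $W$ gives the effect. For $\gamma\ne0$ that adjustment has bias of order $\gamma$. Yet
$$\mathrm{Cov}(Z,W)=-\gamma^2g_zg_w\mathrm{Var}(X)$$
is of order $\gamma^2$ for every perturbation.

## 6. Conclusion

Two random numbers per measured equation suffice to turn identification by a PAG into a finite-sample guarantee. The number of latent variables does not enter, and the number of measured variables enters only through the requirement $n\ge c\log p$.

The guarantee has limits. Its probability includes the perturbation, which is why it does not contradict Robins et al. (2003). Upper bounds $K$ and $L$ must be supplied. The constants are very conservative and deteriorate quickly with the size of the region, so Algorithm 4.1 establishes what is possible and would need sharper calibration for routine use.

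## Appendix A.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Unless stated otherwise, $C$ depends only on $k$ and $L$.

The set $\Theta_A$ is compact. Indeed, $B=(I-\Lambda)^{-1}$ satisfies $BB^\top\preceq L\Sigma(\theta)$ and $\det B=1$, so $B$, $\Lambda$ and $\Omega$ are bounded. The set is also a finite union of closed sets, one for each causal order.

### A.1 Coverage

We first record how $\Sigma(\theta[t,d])$ depends on one vertex $c$, when $\Omega\succeq0$ and $d\ge0$. The equations are $X_v=t_v((\Lambda X)_v+\zeta_v)+\epsilon_v$, where $\mathrm{Cov}(\zeta)=\Omega$ and the $\epsilon_v$ are independent noises with variances $d_v$.

Let $X^0$ be the solution when $X_c$ is set to zero, and let $b$ be the vector of total effects of $c$. Then $X=X^0+bX_c$. By acyclicity, $X_c=t_cR+\epsilon_c$ with $R=(\Lambda X^0)_c+\zeta_c$. Put $\Sigma^0=\mathrm{Cov}(X^0)$ and $a=\mathrm{Cov}(X^0,R)$. Then
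$$\Sigma=\Sigma^0+(b\ \ a)\,D\,(b\ \ a)^\top,\qquad D=\begin{pmatrix}u&t_c\\t_c&0\end{pmatrix},\qquad u=d_c+t_c^2\,\mathrm{Var}(R). \tag{6}$$
None of $\Sigma^0,a,b,\mathrm{Var}(R)$ depends on $(t_c,d_c)$. Every minor of $\Sigma$ is an affine function of the entries of $D$ and of $\det D=-t_c^2$. Hence every minor has degree at most 2 in each of the $2k$ variables $t_v,d_v$.

**Lemma A.1** *Let $Z_1,\dots,Z_N\in[0,2L]$ each have conditional density at most $K$ given the others. Let $Q$ be a polynomial of degree at most $r$ in each variable, and let $Q^*=\max_{[0,2L]^N}|Q|$. Then $Q^*\le\kappa^{(r+1)N}\,\mathbf E|Q(Z)|$. If $r=2$, then also $\Pr(|Q(Z)|<\eta Q^*)\le\kappa^N\eta^{1/4}$.*

*Proof.* Take $N=1$ and $Q\neq0$. The inequality of Remez (1936) says that $\max_J|Q|\le(4|J|/|F|)^r\sup_F|Q|$ for a measurable subset $F$ of an interval $J$. Therefore
$$\Pr(|Q(Z)|\le sQ^*)\le\tfrac\kappa2\,s^{1/r}.$$
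Taking $s=\kappa^{-r}$ gives $\mathbf E|Q(Z)|\ge\kappa^{-r-1}Q^*$. For $r=2$, integrating the tail gives $\mathbf E(Q^*/|Q(Z)|)^{1/4}\le1+\kappa/2\le\kappa$.

For general $N$, let $z^*$ maximize $|Q|$. Replace $Z_1,\dots,Z_N$ by the coordinates of $z^*$ one at a time, each time applying these bounds conditionally on the other variables. This gives the first claim and $\mathbf E|Q(Z)|^{-1/4}\le\kappa^N(Q^*)^{-1/4}$. Markov's inequality gives the second claim. □

*Proof of Theorem 4.1.* Fix a region $A$ and condition on the perturbations outside it. Substituting out all the other variables gives
$$X_v=g_v((\bar\Lambda X_A)_v+\zeta_v)+\epsilon_v\qquad(v\in A),$$
where $\zeta$ is a linear function of the errors outside $A$. The pair $\bar\theta=(\bar\Lambda,\mathrm{Cov}\,\zeta)$ does not depend on $(g_A,\omega_A)$. The true marginal model is $\theta_A=\bar\theta[g_A,\omega_A]$. It lies in $\Theta_A$ and has the true total effects.

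Let $Q(t,d)=f_q(\Sigma(\bar\theta[t,d]))$. We have $\theta_A[t,d]=\bar\theta[tg_A,\,t^2\omega_A+d]$, with coordinatewise products, and $\omega_v\le\Sigma_{vv}\le L$. Hence $N_q(\theta_A)\le Q^*$.

The weight $w$ is a nonnegative polynomial in $(g_A,\omega_A)$, of degree at most $4k-4$ in each variable. If (4) fails for $q$, then $|Q(g_A,\omega_A)|<(\alpha w^*\kappa^{-8k^2})^4Q^*$. By both parts of Lemma A.1, the conditional probability of this is at most
$$\kappa^{2k}\,\alpha\,\kappa^{-8k^2}w^*\le\alpha\,\kappa^{-4k}\,\mathbf E[w\mid\text{perturbations outside }A].$$
There are at most $3^k$ statements on $A$. Take expectations and sum, using (2). The probability that (4) fails for some true marginal model is at most $\alpha\sum_{k\ge2}(3/\kappa^4)^k\le\alpha/3$.

Next condition on the whole perturbation. Laurent and Massart (2000: Lemma 1) show that $\Pr(|\chi_n^2/n-1|>2\sqrt{z/n}+2z/n)\le2e^{-z}$. Applying this to the variables $X_u$ and $X_u\pm X_v$ gives, for any $k$ measured variables,
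$$\Pr\big(|\hat\Sigma_A-\Sigma_A|_\infty>\delta(z)\big)\le2k^2e^{-z}.$$
One application to all $p$ variables handles every region for which the minimum in $z(\theta_A)$ is $p^2$, at cost $\alpha/3$. Each other region violates (3) with probability at most $\alpha k^28^{-k}w(\Sigma_A)/3$. By (2), these sum to at most $\alpha/3$. □

### A.2 Open paths

For a polynomial $Q$, let $\|Q\|$ be its largest absolute coefficient. All polynomials below lie in spaces of bounded dimension. So $\|Q\|\asymp\max|Q|$ over any fixed box with nonempty interior. Also $\|QQ'\|\asymp\|Q\|\|Q'\|$, by compactness of the unit sphere. Throughout, $q=(i,j\mid S)$.

**Lemma A.2** *Suppose $A=S\cup\{i,j\}$ and the entries of $(\Lambda,\Omega)$ are bounded. Let $\pi$ be a path from $i$ to $j$ whose interior vertices are all colliders. Then the polynomial $Q(d)=f_q(\Sigma(\Lambda,\Omega+\mathrm{diag}\,d))$ satisfies $\|Q\|\gtrsim\mathrm{wt}(\pi)$.*

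*Proof.* A *chain* is a nonempty sequence $C=(u_1,\dots,u_r)$ of distinct vertices. Its value is
$$\mathrm{val}(C)=(I-\Lambda)_{u_1i}\,\Omega_{u_1u_2}\cdots\Omega_{u_{r-1}u_r}\,(I-\Lambda)_{u_rj}.$$
Deleting from $\pi$ any endpoint at which it has a tail leaves a chain of absolute value $\mathrm{wt}(\pi)$.

Up to sign, $Q$ is the $(i,j)$ entry of the adjugate of the covariance matrix, which is $(I-\Lambda)^\top\mathrm{adj}(\Omega+\mathrm{diag}\,d)(I-\Lambda)$. Expanding cofactors along paths, as in Jones and West (2005), gives
$$Q(d)=\sum_C\pm\,\mathrm{val}(C)\det(\Omega+\mathrm{diag}\,d)_{A\setminus C}.$$
For $V\subseteq A$, the coefficient of $\prod_{v\notin V}d_v$ is therefore
$$\sum_{C\subseteq V}\pm\,\mathrm{val}(C)\det\Omega_{V\setminus C}. \tag{7}$$

Fix a small constant $\rho\in(0,1)$. Choose $C$ to maximize $\rho^{|C|}|\mathrm{val}(C)|$. Let $V$ be its vertex set and let $\mu=|\mathrm{val}(C)|$. Then $\mu\ge\rho^k\mathrm{wt}(\pi)$, and we may assume $\mu>0$. Chains within $V$ have absolute value at most $\mu$, and those shorter than $C$ have absolute value at most $\rho\mu$.

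Let $C'$ be a different ordering of $V$. Let $v$ be the entry of $C'$ at the first position where the two differ, so that $v$ occurs later in $C$. Following $C'$ up to $v$ and then $C$ gives a shorter chain $C_1$. Following $C$ up to $v$ and then $C'$, and erasing loops, gives a chain $C_2$ within $V$. The erased factors are bounded, so
$$\mu\,|\mathrm{val}(C')|\lesssim|\mathrm{val}(C_1)\,\mathrm{val}(C_2)|\le\rho\mu^2 .$$
Thus every term of (7) other than that of $C$ is $\lesssim\rho\mu$. For $\rho$ small enough, (7) has absolute value at least $\mu/2$. □

**Lemma A.3** *Let $\theta\in\Theta_A$. If $\pi$ is an open path between $i$ and $j$ given $S$, and all its colliders lie in $S$, then $N_q(\theta)\gtrsim\mathrm{wt}(\pi)^2$.*

*Proof.* Put $U=S\cup\{i,j\}$ and $W=A\setminus U$. Set $t_v=1$ for $v\in U$. Let $P_{vz}$ be the sum, over directed paths from $z$ to $v$ with interior in $W$, of the product of the edge weights and of the interior gains $t$. Put $P_{vv}=1$. In an acyclic graph, a directed path is determined by its vertex set. So different paths have different monomials, and $\|P_{vz}\|$ is at least the weight of any one of them.

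The marginal of $\theta[t,d]$ on $U$ has the form $(\Lambda',\Omega'+\mathrm{diag}\,d_U)$, where $\Lambda',\Omega'$ are polynomials in $(t_W,d_W)$. For distinct $u,v\in U$ we have $\Lambda'_{vu}=P_{vu}$ and
$$\Omega'_{uv}=\sum_{z\in W}d_zP_{uz}P_{vz}+\sum_{z\in W\cup\{u\}}\ \sum_{z'\in W\cup\{v\}}t_zt_{z'}\,\Omega_{zz'}P_{uz}P_{vz'}. \tag{8}$$
Reading off the coefficient of $d_z$ gives
$$\|\Omega'_{uv}\|\gtrsim\|P_{uz}\|\,\|P_{vz}\|\qquad(z\in W). \tag{9}$$

Cut $\pi$ at its colliders. Each section joins two vertices $u,v\in U$, has its interior in $W$, and has no collider. Associate with it the edge of the marginal model that has the same end marks. We claim that if the section has weight $\mu$, the polynomial on this edge has norm $\gtrsim\mu^2$. Note that $\mu\gtrsim\mu^2$, since weights are bounded.

*Case 1.* The section is directed. The claim follows from the bound on $\|P_{vu}\|$.

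*Case 2.* The section consists of two directed paths out of some $z\in W$. The claim follows from (9).

*Case 3.* The section is $u\leftarrow\cdots\leftarrow z\leftrightarrow z'\to\cdots\to v$, where either directed part may be trivial. Expand the second sum of (8) into pairs of directed paths. The section gives a term of size $\mu$, whose monomial is the squarefree product of its interior gains.

If the total coefficient of this monomial has size at least $\mu/2$, we are done. Otherwise some other term has the same monomial and size $\gtrsim\mu$. Its two paths are disjoint and divide the same interior vertices differently. Hence some $z''\in W$ lies on the path to $u$ in one term and on the path to $v$ in the other. The two subpaths starting at $z''$ each have weight $\gtrsim\mu$. Now (9) gives the claim.

The associated edges form a collider path in the marginal model. By Lemma A.2, the product of their polynomials is $\lesssim N_q(\theta)$ in absolute value at every $(t_W,d_W)$ in the unit cube. So the product of their norms is $\lesssim N_q(\theta)$, which proves the lemma. □

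**Lemma A.4** *Let $\theta\in\Theta_A$, $c\notin S\cup\{i,j\}$, $s\in S$, and $q'=(i,j\mid S\cup\{c\})$. Then $N_q(\theta)\gtrsim\Lambda_{sc}^2\,N_{q'}(\theta)$.*

*Proof.* Fix $t_v\in[0,1]$ and $d_v\in[\frac12,1]$ for $v\ne c$. Use (6), and write $t$ for $t_c$. The matrix $M=\Sigma^0_{SS}$ has eigenvalues bounded above and away from zero. Define
$$\sigma=\Sigma^0_{ij}-\Sigma^0_{iS}M^{-1}\Sigma^0_{Sj},\qquad \Gamma=(b_S\ \ a_S)^\top M^{-1}(b_S\ \ a_S),$$
and for $l=i,j$ define
$$\tilde b_l=b_l-\Sigma^0_{lS}M^{-1}b_S,\qquad \tilde a_l=a_l-\Sigma^0_{lS}M^{-1}a_S .$$
All of these are bounded. Put $h_1=\tilde b_i\tilde b_j$, $h_2=\tilde b_i\tilde a_j+\tilde a_i\tilde b_j$ and $h_3=\tilde a_i\tilde a_j$.

Row and column operations reduce $\Sigma^0_{iS,jS}$ to $\mathrm{diag}(\sigma,M)$. The matrix determinant lemma, applied to (6), then gives
$$\begin{aligned}\frac{f_q}{\det M}&=\sigma\det(I+D\Gamma)+(\tilde b_i\ \ \tilde a_i)\big(D-t^2\mathrm{adj}\,\Gamma\big)(\tilde b_j\ \ \tilde a_j)^\top\\&=\sigma(1+u\Gamma_{11}+2t\Gamma_{12}-t^2\det\Gamma)+uh_1+th_2-t^2(\Gamma_{22}h_1-\Gamma_{12}h_2+\Gamma_{11}h_3).\end{aligned}$$
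The coefficients of this polynomial in $(t,u)$ are $\lesssim N_q(\theta)$. Reading those of $1,u,t,t^2$ in turn gives
$$|\sigma|,\ |h_1|,\ |h_2|,\ \Gamma_{11}|h_3|\ \lesssim N_q(\theta).$$

Column $c$ of $\Sigma$ is $ta+ub$, and $\Sigma_{cc}=u$. So the covariance given $X_c$ is $\Sigma^0-t^2aa^\top/u$, and
$$f_{q'}=\det M\,\big[\sigma(u-t^2\Gamma_{22})-t^2h_3\big].$$
Since $\Gamma_{11}\gtrsim b_s^2$, we obtain $b_s^2|f_{q'}|\lesssim N_q(\theta)$ throughout the box $[0,1]^A\times[\frac12,1]^A$. Viewing both factors as polynomials, $\|b_s\|^2N_{q'}(\theta)\lesssim N_q(\theta)$. The coefficient of the monomial $t_s$ in $b_s$ is $\Lambda_{sc}$. □

*Proof of Theorem 4.2.* We may assume $\mathrm{wt}(\mathcal H)>0$, and we use induction on $|A\setminus S|$. Among the open paths in $\mathcal H$, choose $\pi$ to minimize the sum of the directed distances from its colliders to $S$. If this sum is zero, Lemma A.3 applies, and $\mathrm{wt}(\pi)\gtrsim\mathrm{wt}(\mathcal H)$.

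Otherwise take a collider $v\notin S$ and a shortest directed path $v\to\cdots\to c\to s$ to $S$, where possibly $c=v$. Suppose one of its vertices after $v$ and before $s$ lies on $\pi$, and let $u$ be the first. Replace the part of $\pi$ between $v$ and $u$ by the directed path. The new path is open. On it $v$ is not a collider, and the only possible new collider is $u$, which is closer to $S$. This contradicts the choice of $\pi$.

So either $c=v$ or $c$ is not on $\pi$. In both cases $\pi$ is open given $S\cup\{c\}$ in $\mathcal H\setminus\{c\to s\}$. Lemma A.4 and the induction hypothesis give
$$N_q(\theta)\gtrsim\Lambda_{sc}^2\,\mathrm{wt}(\mathcal H\setminus\{c\to s\})^2=\mathrm{wt}(\mathcal H)^2.\qquad\square$$

### A.3 Identification and length

*Proof of Proposition 3.1.* (a) implies (b). Both sides of the identity are rational in $\theta$, so it suffices to check it near $(0,I)$. By (F1) and (F2), $\Sigma(\theta)=\Sigma(\theta')$ for some $\theta'\in\Theta(\mathcal M)$, also near $(0,I)$. Both models arise from canonical DAGs whose MAG is $\mathcal M$. Hence $\tau_x(\theta)=\tau_x(\theta')=\varphi_{\mathcal M}(\Sigma(\theta))$. The same argument applies if LV-IDA reports no "NA", since its formula for $\mathcal M$ is valid in both DAGs.

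(b) implies (c). Let the equivalent MAGs $\mathcal M,\mathcal M'$ differ only in having $a\to b$ and $a\leftrightarrow b$ respectively. Let $\mathcal U$ be their union, and consider a path that is open in $\mathcal U$ given $S$.

* If it avoids $a\leftrightarrow b$, it is open in $\mathcal M$.
* If it uses that edge and $a\notin S$, substituting $a\to b$ makes it open in $\mathcal M$.
* If it uses that edge and $a\in S$, it is open in $\mathcal M'$, since directed paths to $S$ may stop at $a$.

Thus $I(\mathcal U)=I(\mathcal P)$. The ancestor relations of $\mathcal U$ are those of $\mathcal M$, so its MAG is $\mathcal M$. Apply (b) on $\Theta(\mathcal M')\subseteq\Theta(\mathcal U)$. By (F2), $\varphi_{\mathcal M}=\varphi_{\mathcal M'}$ on every covariance matrix that satisfies $I(\mathcal P)$. Now (F3) gives (c).

(c) implies (a), by passing to the latent projections of the two DAGs. □

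**Lemma A.5** *Let $\mathcal P$ identify $\tau_x$, let $\varphi=\varphi_{\mathcal M}$ for one of its MAGs, and let $\mathcal K$ be a compact set of matrices faithful to $\mathcal P$. There are $C,\varepsilon_0>0$ with the following property. Suppose $0<\varepsilon\le\varepsilon_0$, $\Sigma^*\in\mathcal K$, and $\theta\in\Theta_A$ satisfies $|\Sigma(\theta)-\Sigma^*|_\infty\le\varepsilon$ and $N_q(\theta)\le\varepsilon$ for all $q\in I(\mathcal P)$. Then $|\tau_x(\theta)-\varphi(\Sigma^*)|\le C\sqrt\varepsilon$.*

*Proof.* Otherwise there is a sequence of such triples $(\varepsilon,\Sigma^*,\theta)$ along which $\varepsilon\to0$ and the error divided by $\sqrt\varepsilon$ tends to infinity. Pass to a subsequence with one causal order, on which $\theta\to\theta_\infty$ and $\Sigma^*$ converges. Then $\Sigma(\theta_\infty)\in\mathcal K$.

Let $\mathcal G_0$ be the graph of the nonzero weights of $\theta_\infty$. Faithfulness and (F1) give $I(\mathcal G_0)\subseteq I(\mathcal P)$. For $q\in I(\mathcal P)$, continuity gives $N_q(\theta_\infty)=0$, so $q\in I(\mathcal G_0)$ by Theorem 4.2. Hence $I(\mathcal G_0)=I(\mathcal P)$.

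The function $\psi(\theta)=\tau_x(\theta)-\varphi(\Sigma(\theta))$ is smooth near $\theta_\infty$. Let $\mathcal F$ consist of the edges outside $\mathcal G_0$ that are bidirected or respect the causal order. For $J\subseteq\mathcal F$, let $\theta^J$ be $\theta$ with the weights in $\mathcal F\setminus J$ set to zero. Then
$$\psi(\theta)=\sum_{J\subseteq\mathcal F}\Delta_J,\qquad\Delta_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\psi(\theta^{J'}).$$

If $I(\mathcal G_0\cup J)=I(\mathcal P)$, every term of $\Delta_J$ vanishes by Proposition 3.1(c). Otherwise some $q\in I(\mathcal P)$ has an open path in $\mathcal G_0\cup J$, and Theorem 4.2 gives $\mathrm{wt}(\mathcal G_0\cup J)=O(\sqrt\varepsilon)$. The weights on $\mathcal G_0$ have nonzero limits, so $\mathrm{wt}(J)=O(\sqrt\varepsilon)$. Moreover, $\Delta_J$ is the integral of a bounded mixed derivative of $\psi$ over a box with sides $|\theta_e|$, $e\in J$. Thus $\Delta_J=O(\sqrt\varepsilon)$.

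It follows that $\psi(\theta)=O(\sqrt\varepsilon)$. Since also $\varphi(\Sigma(\theta))-\varphi(\Sigma^*)=O(\varepsilon)$, we have a contradiction. □

*Proof of Theorem 4.3.* Constants may now depend on $\mathcal K,K,L,\alpha$. Order the given variables as a region $A$ in which each vertex after $y$ is adjacent in $\mathcal P$ to an earlier one. Adjacent variables have nonzero covariance, so $w\ge w_0>0$ on $\mathcal K$.

On $E$, the true model satisfies (3). Every admissible $\theta$ therefore has $|\Sigma(\theta)-\Sigma_A|_\infty=O(\sqrt{\log p/n})$. For $n\ge c\log p$ with $c$ large, this forces $w(\Sigma(\theta))\ge w_0/2$. Then $z(\theta)$ and $z(\theta_A)$ are bounded, and $\eta(\theta)$ is bounded below, independently of $p$.

A second use of (3) now gives $|\Sigma(\theta)-\Sigma_A|_\infty=O(n^{-1/2})$. For $q\in I(\mathcal P)$ it follows that $f_q(\Sigma(\theta))=O(n^{-1/2})$, and then $N_q(\theta)=O(n^{-1/2})$ by (4). By Lemma A.5, every admissible value of $\tau_x$ is within $O(n^{-1/4})$ of $\varphi(\Sigma_A)$. □

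### A.4 Lower bounds

**Lemma A.6** *Let $Q_0,Q_1$ be mixtures of perturbed systems, and let $\tilde\tau$ be a function of the parameters under $Q_1$. Suppose the law of $(\tilde\tau,\text{data})$ under $Q_1$ is within total variation $\beta/3$ of the law of $(\tau_x,\text{data})$ under $Q_0$. Suppose also that $Q_1(|\tilde\tau-\tau_x|<c)\le\beta/3$. Then an honest interval has length at least $c$ with $Q_0$-probability at least $1-2\alpha-\beta$.*

*Proof.* Honesty passes to mixtures. Under $Q_1$, the interval contains $\tau_x$ with probability at least $1-\alpha$, and $\tilde\tau$ with probability at least $1-\alpha-\beta/3$. So its length is at least $c$ with probability at least $1-2\alpha-2\beta/3$. Transferring this event to $Q_0$ costs $\beta/3$. □

*Proof of Theorem 5.1.* All measured gains and error variances will be independent and uniform on $[1,2]$. We use one consequence of the change-of-variables formula. If $\xi$ is uniform on a cube and a map $h$ tends to the identity in $C^1$, then the law of $h(\xi)$ tends to that of $\xi$ in total variation.

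*(i)* By Proposition 3.1, there is a graph $\mathcal G$ with $I(\mathcal G)=I(\mathcal P)$ and MAG $\mathcal M$ such that $\psi=\tau_x-\varphi_{\mathcal M}\circ\Sigma$ is not identically zero on $\Theta(\mathcal G)$. Let $\mathcal H=\mathcal G\cup\mathcal M$, which has the ancestor relations of $\mathcal G$.

We check that its MAG is $\mathcal M$. If an inducing path has a tail at one endpoint, then by acyclicity that endpoint is an ancestor of the other. So each edge of $\mathcal M$ can be replaced by an inducing path of $\mathcal G$ without losing an arrowhead. This turns an inducing path of $\mathcal H$ into a walk in $\mathcal G$ whose interior vertices are colliders and ancestors of an endpoint. Erasing loops gives an inducing path of $\mathcal G$.

Give each directed edge $e$ of $\mathcal H$ a coefficient $\gamma_e$. Replace each bidirected edge $e$ by a standard normal latent parent with coefficients $1$ and $\gamma_e$. For $e\in\mathcal M$, draw the $\gamma_e$ independently and uniformly from $[1,2]$. The remaining coefficients form a vector $\gamma'$, which is zero under $Q_0$ and small and fixed under $Q_1$. Under $Q_0$ the marginal model has a density on $\Theta(\mathcal M)$, so it is almost surely faithful.

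Given the gains, and with $\gamma'=0$, the vector $\xi=((\gamma_e)_{e\in\mathcal M},\omega)$ is a smooth coordinate system on $\Theta(\mathcal M)$. By (F1) and (F2), the covariance at $(\xi,\gamma')$ equals the covariance at $(h(\xi),0)$. The map $h$ is jointly smooth in the gains, $\xi$ and $\gamma'$, and is the identity at $\gamma'=0$. So for small $\gamma'$, the choice $\tilde\tau=\varphi_{\mathcal M}(\Sigma)$ meets the total variation condition of Lemma A.6 for every $n$.

As $\xi$ and $\gamma'$ vary, the models fill an open subset of $\Theta(\mathcal H)$, on which $\psi$ is a nonzero rational function. So we can choose a small $\gamma'$ with $\psi\ne0$ almost surely. Then choose $c$ with $Q_1(|\psi|<c)\le\beta/3$.

*(ii)* Let $Q_0$ be system (5) with $\gamma=0$, and let $Q_1$ be (5) with $\gamma=cn^{-1/4}$. Write $v=\mathrm{Var}(X)=2g_x^2+\omega_x$. Under $Q_1$ define
$$\tilde g_z=g_z(1-\gamma v/g_x),\quad \tilde g_w=g_w(1+\gamma v/g_x),\quad \tilde\omega_z=\mathrm{Var}(Z)-\tilde g_z^2,\quad \tilde\omega_w=\mathrm{Var}(W)-\tilde g_w^2,$$
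and leave the other parameters unchanged. This map is within $O(\gamma)$ of the identity in $C^1$.

At the new parameters, the system with $\gamma=0$ reproduces the covariance of $(X,Z,W)$ except for $\mathrm{Cov}(Z,W)$, which is $O(\gamma^2)$. The equation for $Y$ is the same. Both covariance matrices are well conditioned, so the Kullback–Leibler divergence between the two samples is $O(n\gamma^4)=O(c^4)$. Take $\tilde\tau=g_y$. Under $Q_1$, $\tau_x-\tilde\tau=\gamma g_wg_y\ge\gamma$. For small $c$, Pinsker's inequality and Lemma A.6 finish the proof.

*(iii)* Let $U\sim N(0,1)$ be latent. The reference system has $X=g_xU+\epsilon_x$, $Y=g_yX+\epsilon_y$, and $p-2$ isolated variables $Z_l$. Fix a small constant $\gamma>0$.

Under $Q_1$, the equation for $Y$ becomes $Y=g_y(X+\gamma U)+\epsilon_y$. A change of $(g_y,\omega_y)$ within $O(\gamma)$ of the identity matches this covariance exactly in the reference system. The matching gain is $\tilde\tau=g_y(1+\gamma g_x/(g_x^2+\omega_x))$, so $\tilde\tau-\tau_x\ge\gamma/3$.

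Under $Q_0$, start again from the reference system. Choose $l$ uniformly from $1,\dots,J=\lfloor(p-2)/2\rfloor$, and let
$$X=g_x\big(U+\gamma(Z_{2l-1}+Z_{2l})\big)+\epsilon_x .$$
The PAG on $(Y,X,Z_{2l-1},Z_{2l})$ has a collider at $X$ and a visible edge $X\to Y$, so it identifies the effect. The covariance of these variables lies in a fixed compact set of faithful matrices.

Reparametrize by $\tilde\omega_x=\mathrm{Var}(X)-g_x^2=\omega_x+O(\gamma^2)$. Treating $\tilde\omega_x$ as uniform on $[1,2]$ costs $O(\gamma^2)$ in total variation. Given the parameters, component $l$ now differs from the reference system only in the law of its pair of $Z$'s given $X$.

Under the reference law, the $J$ likelihood ratios are independent given the sample of $X$, with conditional mean 1. Each has second moment $(1-r^2)^{-n}\le2^n$, where $r^2\le4\gamma^2$ is the squared multiple correlation of $X$ with the pair. So the mixture has $\chi^2$-divergence at most $2^n/J\le\sqrt p/J$ from the reference law.

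For small $\gamma$ and large $p$, both laws in Lemma A.6 are therefore within $\beta/6$ of the reference law of $(g_y,\text{data})$. The lemma applies with $c=\gamma/3$, and its conclusion holds for at least one component of $Q_0$. □
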